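\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Rel}{\operatorname{Rel}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\cX}{\mathcal X}
\newcommand{\cS}{\mathcal S}
\newcommand{\cR}{\mathcal R}

\title{Exact Truth-Table Recovery by Certifiably Interpretable ReLU-MLPs with Optimal Sample Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network compiled from a Boolean circuit can be read gate by gate, but the rule one reads is only as reliable as the procedure that inferred it. Ghoukasian and Kratsios compile an XOR of $m$ juntas into a ReLU-MLP and prove truth-table error $\mathcal O(\sqrt{mB/T})$ from $T$ uniform observations of $B$ bits. Their guarantee requires sample splitting, influence-recovery assumptions, and a target that is a single $\log_2B$-junta.

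We show that a parsimonious interpolation rule learns \emph{every} XOR of $m$ such juntas with error $\mathcal O(e^{-cT/(mB)})$, under no further assumption. It recovers the whole truth table from $\mathcal O(mB\log B)$ observations, whereas Occam's bound requires order $mB^2$. More generally, the optimal sample size for exactly recovering an XOR of $m$ $K$-juntas is $\Theta(m2^K\log B)$ when $K$ is a growing quantity of size $\mathcal O(\log B)$ and $m$ is polynomial in $B$. For a single junta we determine the minimax sample complexity as a function of the error, and the leading constant of the exact-recovery threshold: for $\log_2B$-juntas the threshold is $(1+o(1))B\log_2B$. The learned circuit compiles into a ReLU-MLP with two hidden layers and width at most $m2^K$. The guarantees are statistical; in general, training uses exhaustive search.
\end{abstract}

\section{Introduction}

One way to obtain an interpretable neural network is to learn a logical formula first and then translate it into a network. The formula certifies what the network computes. Whether it also describes the rule that generated the data is a statistical question, and the strongest answer is that the two agree on every input.

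Ghoukasian and Kratsios~\cite{GK} develop this approach for a target $f:\{0,1\}^B\to\{0,1\}$ observed at $T$ uniformly random inputs. Their algorithm, \textsc{Macchiato}, returns an XOR of at most $m$ functions, each reading at most $K$ bits. Their main statistical theorem assumes that influences are estimated accurately, that they are separated, and that each residual depends only on at most $S\le K$ selected coordinates. It then bounds the error of a sample-splitting variant by
\begin{equation}\label{eq:source}
C\sqrt{\frac{m\bigl(2^S+S\log(eB/S)+\log(m/\delta)\bigr)}{T}} .
\end{equation}
Our \textbf{objective} is to determine how many observations this circuit class really needs. We ask for a procedure that
\begin{enumerate}
\item[(i)] learns every function the class can express, from ordinary random observations, and
\item[(ii)] recovers the full truth table with as few observations as any procedure can.
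\end{enumerate}

\subsection{Main Contributions}

We analyze Algorithm~\ref{alg:main}, which interpolates the data by an XOR of juntas that uses as few input coordinates as possible. Table~\ref{tab:compare} compares the guarantees in the regime highlighted in~\cite{GK}.

\begin{table}[h]
\centering
\caption{Guarantees for $K=\log_2B$, polynomially bounded $m$, and constant confidence. The last column is the sample size at which the error is guaranteed to vanish.}
\label{tab:compare}
\small
\begin{tabular}{llll}
\hline
Result & Targets & Error & Exact recovery\\
\hline
\cite{GK}, under influence assumptions & one junta & $\mathcal O(\sqrt{mB/T})$ & $\mathcal O(mB^3)$\\
Occam's razor~\cite{BEHW} & XOR of $m$ juntas & $\mathcal O(mB/T)$ & $\mathcal O(mB^2)$\\
This paper & XOR of $m$ juntas & $\mathcal O(e^{-cT/(mB)})$ & $\Theta(mB\log B)$\\
This paper & one junta & $\mathcal O(e^{-cT/B})$ & $(1+o(1))B\log_2B$\\
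\hline
\end{tabular}
\end{table}

\paragraph{Optimal recovery of the whole circuit class.}
For all $B$, $K$ and $m$, exact recovery needs only $\mathcal O(m2^K(K+\log B))$ observations (Theorem~\ref{thm:main}). Theorem~\ref{thm:optimal} gives a matching lower bound for logarithmic $K$ and polynomial $m$. The same bounds settle the sample complexity of degree-$K$ polynomials over $\F_2$ with $m$ monomials in that range.

\paragraph{Sharp guarantees for a single junta.}
For the targets covered by~\eqref{eq:source}, Theorem~\ref{thm:minimax} identifies the sample size needed for error $\varepsilon$ up to universal constants. Theorem~\ref{thm:threshold} locates the exact-recovery threshold up to a factor $1+o(1)$.

\paragraph{What is not claimed.}
We do not give a polynomial-time learner from passive data, and we do not prove that \textsc{Macchiato} attains these bounds on the whole class. Section~\ref{sec:training} explains when influence information makes our search efficient.

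\subsection{Motivation for the target class and sampling model}

The first residual in \textsc{Macchiato} is $f$ itself. The hypothesis behind~\eqref{eq:source} therefore forces $f$ to be an $S$-junta, however many stages are allowed. The circuits can express much more: an XOR of $m$ juntas may depend on $mK$ coordinates. We take this larger class as the class of targets.

We also avoid influence estimation. A passive sample contains two Hamming neighbors with probability at most $T^2B2^{-B}$, so an estimator built from such pairs needs exponentially many observations. The influence-recovery theorem of~\cite{GK} is accordingly proved in a model that supplies neighboring pairs. None of our theorems uses that model.

\subsection{Related Work}

\subsubsection{Connections to Junta Learning}
Occam's razor~\cite{BEHW} gives error $\varepsilon$ from $\mathcal O(m(2^K+\log\binom BK)/\varepsilon)$ observations. For one junta this is the optimal \emph{distribution-free} rate; see Beretta, Harms and Koch~\cite{BHK}, who also determine the distribution-free complexity of feature selection. Theorem~\ref{thm:minimax} shows that both terms improve under the uniform distribution. For exact identification from uniform inputs, Akutsu, Miyano and Kuhara~\cite{AMK} proved the bounds $\mathcal O(K4^K\log B)$ and $\Omega(2^K+K\log B)$. We know of no earlier matching bounds for growing $K$. Other work concerns running time~\cite{MOS,Val}, distribution-free hardness~\cite{Var}, or learning juntas and sparse polynomials from chosen queries~\cite{BC,Bsh}.

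\subsubsection{Connections to Weight Distributions of Codes}
Recovering a truth table from random rows is an erasure-decoding problem. We follow the established strategy of counting competitors by their distance from the target, used for Reed--Muller codes in~\cite{ASW} and for Fourier-sparse functions in~\cite{HR}. When the supports of the juntas are fixed, we use the entropy bound of Rao and Sprumont~\cite{RS}. That bound and a union bound give Theorem~\ref{thm:main}(i), and hence exact recovery from $\mathcal O(mK2^K\log B)$ observations. The main work is to remove the factor $K$. For this we prove that the supports of a low-weight XOR of juntas must cluster. The proof uses a rank inequality of~\cite{KS,BHL} and the isolation idea of~\cite{VV}.

\subsubsection{Connections to Support Recovery}
Information-theoretic analyses of support recovery sort wrong supports by the number of true coordinates they omit, and then threshold a likelihood ratio~\cite{AS,SC}. Lemma~\ref{lem:surprise} is a version of that device. In our setting the response function is unknown and has up to $m2^K$ free bits, so the device has to be combined with the weight count.

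\subsection*{Paper Organization}
Section~\ref{sec:setting} fixes notation, and Section~\ref{sec:training} describes the training rule. Section~\ref{sec:main} states the results, and Section~\ref{sec:conclusion} lists open questions. The proofs are in the appendices.

\section{Problem Setting and Preliminaries}\label{sec:setting}

\subsection{Learning from Partial Truth Tables}

Throughout, $B\ge2$, $1\le K\le B$ and $m\ge1$. Logarithms without a subscript are natural, and $C,c>0$ denote universal constants that may change between occurrences. We write $x_J$ for the restriction of $x$ to $J\subseteq[B]$, and $x^{\oplus i}$ for $x$ with bit $i$ flipped.

The learner observes $(X_i,f(X_i))_{i=1}^T$, where the $X_i$ are independent and uniform on $\{0,1\}^B$. A function $h$ is an \emph{interpolant} if $h(X_i)=f(X_i)$ for all $i$. For uniform $X$, the weight of a Boolean function and the truth-table error of a predictor are
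\[
\wt(p)=\Pr[p(X)=1],\qquad \cR(h)=\wt(f\oplus h).
\]
A fixed $h$ is an interpolant with probability at most $e^{-T\cR(h)}$. Our lower bounds allow randomized learners with arbitrary Boolean functions as outputs.

\subsection{Boolean Representations}

Let $\Rel(f)$ be the set of coordinates on which $f$ depends. If $|\Rel(f)|\le K$, then $f$ is a \emph{$K$-junta}.

\begin{definition}[XORs of juntas]
The class $\cX_{B,K,m}$ consists of the functions $\bigoplus_{t=1}^m g_t(x_{J_t})$ with $J_t\subseteq[B]$, $|J_t|\le K$, and arbitrary Boolean $g_t$. For a family $\cS$ of coordinate sets, $V_\cS$ is the $\F_2$-vector space of functions $\bigoplus_{J\in\cS}g_J(x_J)$.
\end{definition}

Setting irrelevant coordinates to zero shows that each $f\in\cX_{B,K,m}$ has a representation with all $J_t\subseteq\Rel(f)$. We identify Boolean functions with multilinear polynomials over $\F_2$ and write $x^U=\prod_{i\in U}x_i$. Thus $V_\cS$ is spanned by the $x^U$ with $U$ contained in a member of $\cS$. A monomial of $p$ is \emph{maximal} if it divides no other monomial of $p$.

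\begin{lemma}[Maximal monomials; standard]\label{lem:maximal}
Let $x^U$ be a maximal monomial of $p$. After any assignment to coordinates outside $U$, the coefficient of $x^U$ is still one. Hence $\wt(p)\ge2^{-|U|}$, and also $\wt(1\oplus p)\ge2^{-|U|}$ if $U\ne\varnothing$.
\end{lemma}
\begin{proof}
Only multiples of $x^U$ can contribute to that coefficient. So $p$ is nonzero on every subcube with free coordinates $U$, and nonconstant there if $U\neq\varnothing$.
\end{proof}

In particular, distinct members of $\cX_{B,K,m}$ differ on at least a $2^{-K}$ fraction of the cube.

\section{Training by Parsimonious Interpolation}\label{sec:training}

Once the supports $J_1,\dots,J_m$ are fixed, each observation is a linear equation over $\F_2$ in the entries of the $m$ truth tables. All stages can therefore be fitted jointly. Among the feasible supports we choose those with the smallest union, as in the \textsc{Min-Features} rule of Almuallim and Dietterich~\cite{AD}.

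\begin{algorithm}[h]
\KwIn{$(X_i,f(X_i))_{i=1}^T$, $m$, $K$}
\KwOut{$(J_t,G_t)_{t=1}^m$ and $H=\bigoplus_{t=1}^mG_t(x_{J_t})$}
\For{$(J_1,\dots,J_m)$ with all $|J_t|\le K$, in nondecreasing order of $|J_1\cup\dots\cup J_m|$}{
Apply Gaussian elimination to $\bigoplus_{t}G_t((X_i)_{J_t})=f(X_i)$, $i\in[T]$\;
\lIf{there is a solution}{\Return{the supports and any solution}}
}
\caption{Parsimonious XOR Interpolation}\label{alg:main}
\end{algorithm}

If $f\in\cX_{B,K,m}$, the output satisfies
\begin{equation}\label{eq:parsimony}
H\in\cX_{B,K,m},\qquad H\text{ is an interpolant},\qquad|\Rel(H)|\le|\Rel(f)|.
\end{equation}
The analysis uses only~\eqref{eq:parsimony}. If $f$ happens to be an $S$-junta with $S\le K$, then so is $H$, and our bounds hold with $(K,m)$ replaced by $(S,1)$. Thus unused stages cost nothing in the setting of~\eqref{eq:source}.

\paragraph{Computational cost.}
The search solves at most $(eB/K)^{mK}$ linear systems, each with at most $m2^K$ unknowns. Suppose that labeled pairs $(X,X^{\oplus I})$ with uniform $X$ and $I$ are also available, as in~\cite{GK}. For relevant $i$, the polynomial $f(x)\oplus f(x^{\oplus i})$ is nonzero and has degree below $K$, so its weight is at least $2^{1-K}$. Hence $\lceil B2^K\log(mK/\delta)\rceil$ pairs reveal $\Rel(f)$ with probability at least $1-\delta$, with no separation condition. Searching inside $\Rel(f)$ preserves~\eqref{eq:parsimony} and leaves at most $(em)^{mK}$ systems. This is polynomial in $B$ for fixed $m$ and $K=\mathcal O(\log B)$.

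\section{Main Results}\label{sec:main}

We first give the statistical guarantees for the learned circuit and then its neural realization.

\subsection{Statistical Guarantees}

\subsubsection{Accuracy and Exact Recovery for XORs of Juntas}

\begin{theorem}[Accuracy and exact recovery]\label{thm:main}
Let $f\in\cX_{B,K,m}$ and $\delta\in(0,1)$, and let $H$ be the output of Algorithm~\ref{alg:main}.
\begin{enumerate}
\item[(i)] \textbf{Accuracy:} with probability at least $1-\delta$,
\[
\cR(H)\le\max\left\{\exp\Bigl(1-\frac{T}{8m2^K}\Bigr),\ \frac2T\Bigl(m\log\binom BK+\log\frac2\delta\Bigr)\right\}.
\]
\item[(ii)] \textbf{Exact recovery:} $H=f$ with probability at least $1-\delta$, provided that
\[
T\ge C\,2^K\Bigl(m(K+\log B)+\log\frac1\delta\Bigr).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendices~\ref{app:accuracy}--\ref{app:exact}.
\end{proof}

When $K=S$, the bound in (i) is at most a constant times the square of~\eqref{eq:source}. Part (ii) does not follow from a union bound over supports. Naming the supports takes about $mK\log B$ bits, and a competitor may differ from $f$ on only a $2^{-K}$ fraction of the cube. Two facts remove the factor $K$. First, if $f\oplus h$ has weight about $w2^{-K}$, then apart from $\mathcal O(w)$ initial supports, each of its supports is obtained from another by exchanging $\mathcal O(\log 2w)$ coordinates on average. Second, a parsimonious competitor that introduces $j$ new coordinates must omit at least $j$ true ones. It must then guess order $T2^{-K}j/m$ bits of label information.

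\begin{corollary}[Exponential truth-table generalization]\label{cor:exp}
If $K=\lfloor\log_2B\rfloor$ and $f\in\cX_{B,K,m}$, then for every $T$, with probability at least $1-\delta$,
\[
\cR(H)\le C\exp\left(-\frac{c\,T}{B\,(m+\log(1/\delta))}\right).
\]
\end{corollary}
\begin{proof}
See Appendix~\ref{app:exact}.
\end{proof}

\begin{theorem}[Optimality]\label{thm:optimal}
Fix $a>0$ and an integer $j\ge1$, and let $B$ be sufficiently large. Suppose that $j\le K\le a\log B$, $m\le B^{j-1/2}$ and $\delta\le1/3$. The least $T$ for which some learner recovers every $f\in\cX_{B,K,m}$ with probability at least $1-\delta$ is
\[
\Theta_{a,j}\Bigl(2^K\bigl(m\log B+\log(1/\delta)\bigr)\Bigr).
\]
The same holds for the subclass of polynomials of degree at most $K$ with at most $m$ monomials.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\subsubsection{Minimax Rate and Sharp Threshold for One Junta}

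We now return to the targets covered by~\eqref{eq:source}.

\begin{theorem}[Minimax sample complexity]\label{thm:minimax}
Let $K\le\sqrt B$ and $2^{2-K}\le\varepsilon\le2^{-5}$. The least $T$ for which some learner has expected truth-table error at most $\varepsilon$ on every $K$-junta is
\[
\Theta\left(2^K\log\frac1\varepsilon+\frac{\log(\varepsilon2^K)\,\log B}{\varepsilon}\right),
\]
with universal constants. It is attained by selecting coordinates with Algorithm~\ref{alg:main} on half of the data and refitting their truth table on the other half.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:minimax}.
\end{proof}

The first term is the cost of filling in the projected table, and the second is the cost of finding its coordinates. Errors below the stated range are covered by exact recovery, where we can also identify the constant.

\begin{theorem}[Sharp threshold]\label{thm:threshold}
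Fix $\eta\in(0,1)$, let $K\to\infty$ with arbitrary $B\ge K$, and set
\[
T_\star=2^K\max\{\log_2B,\ K\log2\}.
\]
If $T\ge(1+\eta)T_\star$, Algorithm~\ref{alg:main} recovers every $K$-junta with probability $1-o(1)$, uniformly in the target. If $T\le(1-\eta)T_\star$, every learner has success probability $o(1)$ on some $K$-junta.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:threshold}.
\end{proof}

For $K=\log_2B$ the threshold is $B\log_2B$. If the relevant coordinates were given, it would be the coupon-collector value $B\log B$. Not knowing them therefore costs a factor of exactly $1/\log2\approx1.44$ in the limit.

\subsection{Certifiably Interpretable Neural Realization}

The output of Algorithm~\ref{alg:main} has the same form as that of \textsc{Macchiato}, so the six-layer compiler of~\cite{GK} applies. If each stage is written as a disjunction of disjoint minterms, two of its layers can be dropped.

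\begin{proposition}[Exact neural realization]\label{prop:relu}
The predictor $H$ is computed exactly on $\{0,1\}^B$ by a ReLU-MLP with two hidden layers, of widths at most $m2^K$ and $m$, and a linear output. Each first-layer unit is an AND of literals, each stage is a sum of such units and equals their OR, and the rest of the network is an XOR module.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:relu}.
\end{proof}

All of our upper bounds thus hold for the network, whose width is at most $mB$ when $K\le\log_2B$. On the event in Theorem~\ref{thm:main}(ii), its certificate is a circuit for the target itself.

\section{Conclusion and Future Work}\label{sec:conclusion}

Every XOR of polynomially many logarithmic juntas can be learned from passive data, with exact recovery at the optimal order of sample size. Three questions remain open. The exponent in Corollary~\ref{cor:exp} is optimal for fixed $m$ by Theorem~\ref{thm:minimax}, but we do not know the optimal error curve below the recovery threshold when $m$ grows. We also do not know the leading constant of that threshold for $m\ge2$. Finally, it would be useful to know how far the search over supports can be shortened without increasing the sample size.

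\appendix

\section{Proofs of the Statistical Guarantees}

\subsection{Fixed Supports and Truth-Table Accuracy}\label{app:accuracy}

Part (a) of the next lemma is the argument of~\cite{RS}, specialized to $V_\cS$.

\begin{lemma}[Weights for fixed supports]\label{lem:fixed}
Let $\cS$ consist of at most $M$ sets of size at most $K$, and let $\varepsilon\in(0,1]$.
\begin{enumerate}
\item[(a)] At most $\exp(M2^K\varepsilon\log(e/\varepsilon))$ members of $V_\cS$ have weight at most $\varepsilon$.
\item[(b)] If $\lambda\ge4M2^K\log(e/\varepsilon)$ and $\lambda\varepsilon\ge2\log2$, then
$\sum_{p\in V_\cS,\ \wt(p)>\varepsilon}e^{-\lambda\wt(p)}\le2e^{-\lambda\varepsilon/2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $D$ be the set of indicator vectors of subsets of members of $\cS$, so $|D|\le M2^K$. A nonzero $p\in V_\cS$ equals one at the indicator vector of any of its lowest-degree monomials. Since $V_\cS$ is linear and translation invariant, its members are determined by their values on $z\oplus D$, for any $z$.

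Let $P$ be uniform on the set counted in (a). The binary entropy function is at most $\varphi(u)=u\log(e/u)$, which is concave and increasing on $[0,1]$. By subadditivity, the entropy of $P$ is at most $\sum_{x\in D}\varphi(\Pr[P(z\oplus x)=1])$. Averaging over $z$ bounds it by $|D|\varphi(\E\wt(P))\le M2^K\varphi(\varepsilon)$. This proves (a).

For (b), put $\varepsilon_k=2^k\varepsilon$. By (a), the number of members with weight in $(\varepsilon_k,2\varepsilon_k]$ is at most $\exp(2M2^K\varepsilon_k\log(e/\varepsilon))\le e^{\lambda\varepsilon_k/2}$. The sum is therefore at most $\sum_{k\ge0}e^{-\lambda\varepsilon_k/2}\le2e^{-\lambda\varepsilon/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Let $\varepsilon$ be the stated maximum; we may assume $\varepsilon<1$. After padding to size $K$, there are at most $\binom BK^m$ choices for the supports of a competitor $h$. For each choice, $f\oplus h$ lies in a fixed space $V_\cS$ with $|\cS|\le2m$. By Lemma~\ref{lem:fixed}(b) with $\lambda=T$, some interpolant has error above $\varepsilon$ with probability at most $2\binom BK^me^{-T\varepsilon/2}\le\delta$.
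\end{proof}

\subsection{Low-Weight XORs of Juntas}\label{app:structure}

Fix a nonzero $p\in\cX_{n,K,M}$, where $n\ge K$, and an integer $w\ge1$ with $\wt(p)\le w2^{-K}$. Pad the supports of $p$ to size $K$. Discard repetitions, and discard every support that contains no maximal monomial of $p$. Each monomial divides a maximal one, so the remaining family $\cS$ still satisfies $p\in V_\cS$, and $|\cS|\le M$. We use the metric $d(J,J')=|J\setminus J'|$ on $K$-sets.

For $J\in\cS$ and an assignment $y$ to $[n]\setminus J$, define the fiber
\[
F_y=\{u\in\{0,1\}^J:p(u,y)=1\}.
\]
Every fiber is nonempty by Lemma~\ref{lem:maximal}. The average fiber size is at most $w$, so at least half of the assignments $y$ have $|F_y|\le2w$. Call these fibers \emph{small}.

\subsubsection{Clustering of the Supports}

We use one published result, due to Keevash and Sudakov~\cite{KS} and to Ben-Eliezer, Hod and Lovett~\cite{BHL}.

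\begin{lemma}[Rank inequality~\cite{KS,BHL}]\label{lem:rank}
If $P\subseteq\F_2^K$ and $|P|\ge2^\ell$, the restrictions to $P$ of the polynomials of degree at most $r$ form a space of dimension at least $\sum_{i\le r}\binom\ell i$.
\end{lemma}

Let $r$ be an integer with $2^r\ge4w$. Call $J\in\cS$ \emph{crowded} if more than $2^r$ members of $\cS$, counting $J$, lie within distance $2r$ of $J$.

\begin{lemma}[Hitting the small fibers]\label{lem:hit}
If $J$ is not crowded, some $\Omega_J\subseteq\{0,1\}^J$ with $|\Omega_J|\le2^{10r}$ meets every small fiber.
\end{lemma}
\begin{proof}
Take a maximal family $F_{y_1},\dots,F_{y_N}$ of pairwise disjoint small fibers, and let $\Omega_J$ be its union. This set meets every small fiber. We bound $N$ by estimating the rank of the linear map
\[
(\Phi q)(y)=\bigoplus_{u\in\{0,1\}^J}q(u)\,p(u,y)=\bigoplus_{u\in F_y}q(u),
\]
defined on polynomials $q$ of degree at most $2r$.

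Write $p=\bigoplus_{J'\in\cS}g_{J'}$. If $d(J,J')>2r$, then $qg_{J'}$ has degree less than $K$ in $u$, so its sum over $u$ vanishes. Each of the other at most $2^r$ terms contributes a function of $y_{J'\setminus J}$, which has at most $2r$ coordinates. Hence $\operatorname{rank}\Phi\le2^r2^{2r}=8^r$.

Choose $u_i\in F_{y_i}$ for each $i$, and let $L:\F_2^J\to\F_2^r$ be a uniformly random affine map. By pairwise independence, $u_i$ is the unique zero of $L$ in $F_{y_i}$ with probability at least $2^{-r}(1-2w2^{-r})\ge2^{-r-1}$. Fix $L$ for which this holds on a set $I$ of at least $N2^{-r-1}$ indices. The indicator $\psi$ of $\{L=0\}$ has degree at most $r$. For every $q$ of degree at most $r$,
\[
\Phi(\psi q)(y_i)=q(u_i)\qquad(i\in I).
\]
The $u_i$ are distinct. If $|I|\ge2^{8r}$, Lemma~\ref{lem:rank} would give $\operatorname{rank}\Phi>\binom{8r}{r}\ge8^r$, a contradiction. Thus $N<2^{9r+1}$ and $|\Omega_J|\le2wN\le2^{10r}$.
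\end{proof}

\begin{lemma}[Packing bound]\label{lem:packing}
If $2^r\ge4w$, a subfamily of $\cS$ with all pairwise distances greater than $22r$ has at most $4w+M2^{-r}$ members.
\end{lemma}
\begin{proof}
The balls of radius $2r$ about its members are disjoint, so at most $M2^{-r}$ members are crowded. Suppose that $4w$ members are not crowded. For each of them let
\[
Z_J=\{x:p(x)=1,\ x_J\in\Omega_J\}.
\]
This set contains a point of every small fiber, so its uniform measure is at least $2^{-K-1}$. For distinct members, $Z_J\cap Z_{J'}$ has measure at most $|\Omega_J||\Omega_{J'}|2^{-|J\cup J'|}\le2^{-K-2r}$. All these sets lie in $\{p=1\}$. Bonferroni's inequality gives
\[
w\ge2^K\wt(p)\ge2w-\binom{4w}{2}2^{-2r}\ge2w-\frac12,
\]
which contradicts $w\ge1$.
\end{proof}

\subsubsection{Counting Low-Weight Functions}

\begin{proposition}[Weight distribution]\label{prop:weights}
Let $Q=\log\binom nK+M(K+\log n)$. For each integer $1\le w\le2^K$, at most $e^{C_0wQ}$ nonzero members of $\cX_{n,K,M}$ have weight at most $w2^{-K}$, where $C_0\ge1$ is universal. Consequently, if $\lambda\ge8C_0Q$, then
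\begin{equation}\label{eq:weightsum}
\sum_{0\ne p\in\cX_{n,K,M}}e^{-\lambda2^K\wt(p)}\le e^{-\lambda/4}.
\end{equation}
\end{proposition}
\begin{proof}
We first count the possible families $\cS$. List $\cS$ as $J_1,J_2,\dots$, always choosing next a member farthest from those already listed. Put $d_i=\min_{k<i}d(J_i,J_k)$ for $i\ge2$. This sequence is nonincreasing, so $J_1,\dots,J_i$ have pairwise distances at least $d_i$. Let $r_0=\lceil\log_2(4w)\rceil$. By Lemma~\ref{lem:packing}, for $r\ge r_0$ at most $M2^{-r}$ indices $i>4w$ have $d_i>22r$. Therefore
\[
\sum_{i>4w}d_i\le22\sum_{r\ge0}\bigl|\{i>4w:d_i>22r\}\bigr|\le22M(r_0+1)=:\Delta .
\]
Make each $J_i$ with $i\le4w$ a root, and join each later set to a nearest earlier one. The family $\cS$ is determined by the following data:
\begin{itemize}
\item the shape of an ordered rooted forest on at most $M$ vertices (at most $4^M$ choices);
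\item the sets at its roots (at most $\binom nK^{4w}$ choices);
\item the edge lengths, which are positive integers with sum at most $\Delta$ (at most $2^\Delta$ choices);
\item the coordinates removed and inserted along each edge (at most $n^{2\Delta}$ choices).
\end{itemize}
Given $\cS$, Lemma~\ref{lem:fixed}(a) leaves at most $\exp(Mw\log(e2^K))$ choices for $p$. Since $\Delta\le CMw$, the first claim follows.

For~\eqref{eq:weightsum}, group the functions by $w=\lceil2^K\wt(p)\rceil$. Lemma~\ref{lem:maximal} gives $2^K\wt(p)\ge1$, so $2^K\wt(p)\ge w/2$. The sum is at most $\sum_{w\ge1}e^{-3\lambda w/8}$, which is at most $e^{-\lambda/4}$ because $\lambda\ge8$.
\end{proof}

\subsection{Omitted Coordinates and Exact Recovery}\label{app:exact}

For $A\subseteq[B]$, write $\bar A=[B]\setminus A$ and define
\[
\theta_A(x)=\min_{v\in\{0,1\}}\Pr\bigl[f(X)=v\mid X_{\bar A}=x_{\bar A}\bigr].
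\]
Any predictor that ignores the coordinates in $A$ has error at least $\E\theta_A$.

\begin{lemma}[Cost of omitting coordinates]\label{lem:surprise}
Let $b\ge1$ be an integer, and suppose that $\E\min\{\theta_A,2^{-b}\}\ge\alpha$. There is an event $\mathcal G_A$ of probability at least $1-e^{-T\alpha/8}$ such that every fixed $h$ with $\Rel(h)\cap A=\varnothing$ satisfies
\[
\Pr[h\text{ is an interpolant and }\mathcal G_A\text{ holds}]\le e^{-T\cR(h)/2}\,2^{-T\alpha b/4}.
\]
\end{lemma}
\begin{proof}
Let $s(x)=-\log_2\Pr[f(X)=f(x)\mid X_{\bar A}=x_{\bar A}]$. Given $X_{\bar A}$, the less likely label contributes
\[
\theta_A\min\{\log_2(1/\theta_A),b\}\ge b\min\{\theta_A,2^{-b}\}
\]
to the mean of $\min\{s,b\}$. This is an equality for $\theta_A\le2^{-b}$. On $[2^{-b},1/2]$ it follows from the concavity of $\theta\log_2(1/\theta)$ and from $b2^{-b}\le1/2$. Thus the variables $\min\{s(X_i),b\}/b\in[0,1]$ have mean at least $\alpha$. By Chernoff's bound, $\mathcal G_A=\{\sum_is(X_i)\ge T\alpha b/2\}$ has the stated probability.

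Now condition on all the $(X_i)_{\bar A}$. This fixes the values $h(X_i)$. Let $\pi$ be the conditional probability that every label agrees with them. When they all agree, $\sum_is(X_i)=-\log_2\pi$. So either agreement is incompatible with $\mathcal G_A$, or $\pi\le2^{-T\alpha b/2}$. The probability in the lemma is therefore at most $2^{-T\alpha b/2}$. It is also at most $e^{-T\cR(h)}$. Take the geometric mean of the two bounds.
\end{proof}

\begin{lemma}[Uncertainty left by omitted coordinates]\label{lem:omit}
If $f\in\cX_{B,K,m}$, $\varnothing\ne A\subseteq\Rel(f)$ and $b=\lceil|A|/m\rceil$, then $\E\min\{\theta_A,2^{-b}\}\ge2^{-K}$.
\end{lemma}
\begin{proof}
Let $J_1,\dots,J_m$ be supports for $f$. Those with $|J_t\cap A|<b$ together cover at most $m(b-1)<|A|$ elements of $A$. So some $i\in A$ belongs only to supports with $|J_t\cap A|\ge b$.

Expand $f=\bigoplus_{U\subseteq A}x^Uc_U(x_{\bar A})$. Since $i$ is relevant, there is an inclusion-maximal $U\ni i$ with $c_U\ne0$. Put $k=\max\{b,|U|\}$. For each monomial $x^W$ of $c_U$, the set $U\cup W$ lies in some $J_t$. This support contains $i$ and $U$, so $|J_t\cap A|\ge k$ and $|W|\le K-k$. By Lemma~\ref{lem:maximal}, $\Pr[c_U=1]\ge2^{k-K}$.

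Whenever $c_U(x_{\bar A})=1$, the restriction of $f$ to the coordinates $A$ has $x^U$ as a maximal monomial. Lemma~\ref{lem:maximal} then gives $\min\{\theta_A,2^{-b}\}\ge2^{-k}$. The product of the two estimates is $2^{-K}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Put $\tau=T2^{-K}$ and $R=\Rel(f)$, so $|R|\le mK$. For each nonempty $A\subseteq R$, Lemmas~\ref{lem:surprise} and~\ref{lem:omit} provide an event $\mathcal G_A$. Their intersection $\mathcal G$ fails with probability at most $2^{mK}e^{-\tau/8}$.

Fix $Y\subseteq[B]$ with $|Y|\le|R|$, and put $j=|R\setminus Y|$. The set $R\cup Y$ lies in a set of $n=\min\{B,2mK\}$ coordinates. If $h\in\cX_{B,K,m}\setminus\{f\}$ and $\Rel(h)=Y$, then $f\oplus h$ is a nonzero member of $\cX_{n,K,2m}$ on these coordinates. Here $\log\binom nK\le n\le2mK$, so $Q\le Cm(K+\log B)$, and~\eqref{eq:weightsum} applies with $\lambda=\tau/2$. Lemma~\ref{lem:surprise} with $A=R\setminus Y$ gives
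\[
\sum_{h\ne f,\ \Rel(h)=Y}\Pr[h\text{ is an interpolant and }\mathcal G\text{ holds}]\le e^{-\tau/8}\,2^{-\tau j/(4m)}.
\]
For $j=0$, the same inequality follows from the bound $e^{-T\cR(h)}$.

Since $|Y|\le|R|$, we have $|Y\setminus R|\le j$. There are thus at most $B^j(B+1)^j\le(2B^2)^j$ sets $Y$ with a given $j$. For large $C$ we have $2^{\tau/(4m)}\ge4B^2$, so the sum over all $Y$ is at most $2e^{-\tau/8}$. By~\eqref{eq:parsimony},
\[
\Pr[H\ne f]\le(2^{mK}+2)e^{-\tau/8}\le\delta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exp}]
Let $u=T/(B(m+\log(1/\delta)))$. The claim is trivial for $u\le1$. Theorem~\ref{thm:main}(ii) gives zero error for $u\ge C_1\log B$, with $C_1$ universal. In between, the first term in part (i) is at most $e^{1-u/8}$. The second is at most $C(\log B)^2/B\le CB^{-1/2}\le Ce^{-u/(2C_1)}$.
\end{proof}

\subsection{Proof of Optimality}\label{app:lower}

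\begin{lemma}[Counting bound]\label{lem:count}
Suppose that $L\ge16$ distinct functions vanish outside a common set of measure $\beta$. If $T\beta\le\frac18\log_2L$, every learner identifies a uniformly chosen one with probability at most $1/2$.
\end{lemma}
\begin{proof}
Fix the inputs and the learner's randomness. If $N$ inputs lie in the common set, the learner has at most $2^N$ possible outputs and succeeds with probability at most $2^N/L$. By Markov's inequality, $N>\frac12\log_2L$ has probability at most $1/4$. The success probability is at most $1/4+L^{-1/2}\le1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:optimal}]
The upper bound is Theorem~\ref{thm:main}(ii). For the lower bound, consider $x_1\cdots x_{K-j}\,q$, where $q$ is a sum of $m$ distinct monomials of degree $j$ in the other coordinates. For large $B$ there are at least $(B/2j)^j\ge mB^{1/4}$ such monomials, and hence at least $B^{m/4}$ such functions. Lemma~\ref{lem:count} with $\beta=2^{j-K}$ gives $T>2^{K-j-5}m\log_2B$.

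Next, the targets $0$ and $x_1\cdots x_K$ produce the same data with probability $(1-2^{-K})^T\ge4^{-T/2^K}$. This probability must be at most $2\delta$, so $T\ge2^{K-1}\log_2(1/(2\delta))$. All the targets used have degree at most $K$ and at most $m$ monomials.
\end{proof}

\subsection{Proof of the Minimax Rate}\label{app:minimax}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
\emph{Selecting coordinates.} Put $\alpha=\varepsilon/4\ge2^{-K}$ and $\ell=\lceil\log_2(\alpha2^K)\rceil$, so $1\le\ell+1\le\log_2(\varepsilon2^K)$. Use two independent batches, each of size
\[
T\ge C\bigl(2^K\log(e/\alpha)+(\ell+1)\alpha^{-1}\log B\bigr).
\]
Run Algorithm~\ref{alg:main} with $m=1$ on the first batch, and extend its support to a $K$-set $\widehat Y$. Fix a $K$-set $R\supseteq\Rel(f)$. Call a $K$-set $Y$ \emph{bad} if $A=R\setminus Y$ has $\E\theta_A>\alpha$.

For bad $Y$, put $j=|A|\ge1$ and $b=\max\{1,j-\ell\}\ge j/(\ell+1)$. We claim that $\E\min\{\theta_A,2^{-b}\}\ge\alpha$. This is clear if $\theta_A\le2^{-b}$ everywhere, and in particular if $b=1$. Otherwise $b=j-\ell$. Since $\theta_A$ depends on only $K-j$ coordinates, it then exceeds $2^{-b}$ on a set of measure at least $2^{j-K}$. That set contributes at least $2^{\ell-K}\ge\alpha$.

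Every function of $x_Y$ has error greater than $\alpha$. Apply Lemma~\ref{lem:surprise}, and then Lemma~\ref{lem:fixed}(b) with $\cS=\{R,Y\}$ and $\lambda=T/2$. The probability that $\mathcal G_A$ holds and some function of $x_Y$ is an interpolant is at most
\[
2e^{-T\alpha/4}\,2^{-T\alpha j/(4(\ell+1))}\le2e^{-T\alpha/4}(2B^2)^{-j}.
\]
There are at most $B^{2j}$ sets $Y$ with a given $j$, and at most $2^K$ sets $A$. Hence $\widehat Y$ is bad with probability at most $(2^K+2)e^{-T\alpha/8}$. Since $\alpha2^K\log(e/\alpha)\ge\log(e2^K)$, this is at most $2^{-K}\le\alpha$ for large $C$.

\emph{Refitting.} At $x$, predict the label of the first point in the second batch that agrees with $x$ on $\widehat Y$, or zero if there is none. There is none with probability $(1-2^{-K})^T\le\alpha$. Otherwise, given $x_{\widehat Y}$, the predicted and true labels are independent and identically distributed. They differ with probability at most $2\theta_{R\setminus\widehat Y}(x)$. The expected error is therefore at most $\alpha+\alpha+2\alpha=\varepsilon$.

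\emph{Lower bound.} Draw a uniformly random truth table on $K$ fixed coordinates. Every learner errs with probability $1/2$ on an unseen pattern. So $\varepsilon\ge\frac124^{-T/2^K}$, which gives $T\ge c2^K\log(1/\varepsilon)$.

Now choose the integer $j$ with $16\varepsilon\le2^{j-K}<32\varepsilon$. Then $4+\log_2(\varepsilon2^K)\le j<K$. Consider the functions $x_1\cdots x_{K-j}\bigoplus_{i\in U}x_i$, where $U$ is a $j$-set of other coordinates. There are $\binom{B-K+j}{j}\ge(B/K)^j\ge B^{j/2}$ of them, at pairwise distance $2^{j-K-1}\ge8\varepsilon$. A learner with expected error at most $\varepsilon$ has error below $4\varepsilon$ with probability at least $3/4$. Rounding its output to the nearest of these functions then identifies the target. Lemma~\ref{lem:count} gives $T>j\log_2B/(512\varepsilon)$.
\end{proof}

\subsection{Proof of the Sharp Threshold}\label{app:threshold}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
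Write $\Lambda=\max\{\log_2B,K\log2\}$.

\emph{Above the threshold.} Let $R=\Rel(f)$ and $\kappa=(1+\eta/2)\Lambda$. For each $i\in R$, fix a pattern $u_i\in\{0,1\}^R$ with $f(u_i)\ne f(u_i^{\oplus i})$. For nonempty $A\subseteq R$, let $Q_A$ be the subcube on which $x_{R\setminus A}$ agrees with $u_{\min A}$. Consider three conditions:
\begin{enumerate}
\item[(a)] every pattern on $R$ is observed;
\item[(b)] each of the patterns $u_i$ and $u_i^{\oplus i}$ is observed at least $\kappa$ times;
\item[(c)] each $Q_A$ contains at least $2^{|A|}\kappa$ observations.
\end{enumerate}
By a union bound and Chernoff's inequality, one of them fails with probability at most
\[
2^{-\eta K}+2Ke^{-\eta^2\Lambda/16}+\sum_{j\ge1}K^je^{-\eta^22^j\Lambda/16}=o(1).
\]
Condition on values of the $(X_i)_R$ satisfying (a)--(c). The labels are now fixed, and the other coordinates are still independent and uniform.

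If $H\ne f$, then (a) and~\eqref{eq:parsimony} show that the labels are a function of $x_Y$ for some $Y\ne R$ with $|Y|=|R|$. Fix such a $Y$, and put $A=R\setminus Y$, $j=|A|$ and $q=2^j$. Inside $Q_A$ the labels must be a function of $x_{Y\setminus R}$, which is uniform on $q$ values. Let $N_1$ and $N_0$ count the two labels in $Q_A$. By (b) and (c), $N_0,N_1\ge\kappa$ and $N_0+N_1\ge q\kappa$. Summing over the set of values labeled one, the probability $\pi_Y$ that such a function exists satisfies
\begin{align*}
\pi_Y&\le\sum_{k=1}^{q-1}\binom qk\Bigl(\frac kq\Bigr)^{N_1}\Bigl(1-\frac kq\Bigr)^{N_0}
\le2\sum_{k=1}^{q/2}\binom qk\Bigl(\frac kq\Bigr)^{\kappa}\Bigl(1-\frac kq\Bigr)^{(q-1)\kappa}
\le2q^{-\kappa}\Sigma_j,
\end{align*}
where
\[
\Sigma_j=\sum_{k=1}^{q/2}\binom qk(k\rho_j^k)^\kappa,\qquad\rho_j=(1-1/q)^{q-1}.
\]
The last step uses $1-k/q\le(1-1/q)^k$.

The numbers $\rho_j$ decrease from $1/2$ to $1/e$. In particular $k\rho_j^k\le1$, so $\Sigma_j\le2^{2^j}$. For large $j$ we need a second estimate. Choose $j_1=j_1(\eta)$ so that $\gamma=\rho_{j_1}e^{1/(1+\eta/2)}<1$, and let $\Gamma=\max\{1,\sup_{k\ge1}k\gamma^k\}$. Since $q\le2^K\le e^\Lambda$, we have $\binom qk\le e^{k\Lambda}/k!$. Hence, for $j\ge j_1$,
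\[
\Sigma_j\le\sum_{k\ge1}\frac{(k\gamma^k)^\kappa}{k!}\le e\,\Gamma^{2\Lambda}.
\]
Choose $j_0=j_0(\eta)\ge j_1$ with $\Gamma^2\le2^{\eta j_0/8}$. There are at most $(KB)^j$ sets $Y$ with a given $j$, and $KB2^{-\kappa}\le2^{-\eta\Lambda/4}$ for large $K$. Therefore
\[
\sum_Y\pi_Y\le2\sum_{1\le j<j_0}2^{2^j}2^{-\eta\Lambda j/4}+2e\sum_{j\ge j_0}2^{-\eta\Lambda j/8}=o(1).
\]

\emph{Below the threshold.} A learner may ignore data, so we take $T=\lfloor(1-\eta)2^K\Lambda\rfloor$.

Suppose first that $\Lambda=K\log2$. Draw a uniformly random truth table on $K$ fixed coordinates, and let $N$ be the number of unseen patterns. Then $\E N\ge(1-o(1))2^{\eta K}$. The events that two given patterns are unseen are negatively correlated, so $\operatorname{Var}N\le\E N$. Every learner succeeds with probability at most $\E2^{-N}=o(1)$.

Otherwise $\Lambda=\log_2B$ and $K=\mathcal O(\log B)$. Draw $f=x^U$ with $U$ a uniformly random $K$-set, and let $k=\lceil(1-\eta/2)\Lambda\rceil$. With probability $1-o(1)$, at most $k$ labels equal one. There are at most $(eT/k)^k\le(e2^K)^k$ such label vectors. Given the inputs and the learner's randomness, each vector leads to success for at most one target. The success probability is thus at most
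\[
o(1)+\frac{(e2^K)^k}{(B/K)^K}=o(1)+2^{-(\eta/2-o(1))K\Lambda}=o(1).\qedhere
\]
\end{proof}

\section{Proof of the Neural Realization}\label{app:relu}

\begin{proof}[Proof of Proposition~\ref{prop:relu}]
We use the AND and XOR modules of~\cite{GK}. Let $\sigma(z)=\max\{z,0\}$. For each $t$ and each $u\in G_t^{-1}(1)$, the unit
\[
\sigma\Bigl(1-\sum_{i\in J_t:\,u_i=0}x_i-\sum_{i\in J_t:\,u_i=1}(1-x_i)\Bigr)
\]
is the indicator of $x_{J_t}=u$. There are at most $m2^K$ such units. At most one is active in each stage, so the units of stage $t$ sum to $G_t(x_{J_t})$. The sum $s$ of all units lies in $\{0,\dots,m\}$ and has parity $H(x)$.

The second layer computes $\sigma(s-k)$ for $0\le k<m$, and the output is $\sigma(s)+2\sum_{k=1}^{m-1}(-1)^k\sigma(s-k)$. This function of $s$ vanishes at zero and has slope $(-1)^k$ on $[k,k+1]$ for $0\le k<m$. It therefore equals $s\bmod2$ on $\{0,\dots,m\}$.
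\end{proof}

\end{document}
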